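\documentclass[11pt]{article}
\usepackage[margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\G}{\mathcal G}
\newcommand{\T}{\mathcal T}
\newcommand{\Pa}{\mathcal P}
\newcommand{\St}{\mathcal S}
\newcommand{\Q}{\mathcal Q}
\newcommand{\Hh}{\mathcal H}
\newcommand{\Tr}{\mathbf{Tr}}
\newcommand{\tp}{^{\mathrm T}}
\newcommand{\rss}{\rho_{\mathrm{ss}}}
\newcommand{\EE}{\mathbb E}

\begin{document}

\title{Universal Limits on Disturbance Propagation in Consensus Networks: Paths as Worst-Case Topologies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how large the steady-state response of an undirected linear consensus network to white noise can be. We show that the covariance matrix of every connected weighted first-order network is bounded, in the positive semidefinite order, by an average of covariance matrices of paths whose link weights are the Gomory--Hu cut values of the network. For given cut values, a path is therefore a worst topology for every monotone convex function of the covariance, and in particular for every choice of output. This extends Fiedler's inequality for the algebraic connectivity, with sharp constants, to all partial sums of reciprocal Laplacian eigenvalues. Together with a sharp lower bound for unweighted trees, it proves the conjecture of Siami and Motee on the extremal topologies of second-order networks. We then characterize the spectral measures $\sum f(\lambda_i)$, with $f$ continuously differentiable, that never increase under the generalized tree shift when the branches have arbitrary link weights and time constants. They are exactly those for which $\lambda f'(\lambda)$ is concave. For all of them the star is best and the path is worst among unweighted trees. Finally, among connected unweighted graphs the path maximizes every tail probability of the first-order dispersion.
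\end{abstract}

\section{Introduction}

A fundamental limit tells the designer of a dynamical network what can be guaranteed before the interconnection is known in detail. For noisy consensus networks, which model vehicle formations, synchronous generators and distributed averaging, such limits are usually derived for one performance measure at a time. The relevant measure changes with the application. It may be the total dispersion, the variance of one agent, the energy in a few slow modes, or the probability of a large excursion. One would like to know whether a single kind of topology is worst for all of these, and which graph specification controls them when the links are weighted.

The squared $\mathcal H_2$-norm was developed as a measure of network coherence in \cite{Bamieh,Young}. Siami and Motee \cite{SM} bounded it in terms of many graph specifications and left several questions open. For their Type 2 second-order network they obtained bounds that are not attained, and they conjectured that the path is the worst unweighted graph and the star is the best unweighted tree. For weighted graphs they showed that the total weight, the number of spanning trees and the degree sequence each give no upper bound at all. They introduced general output graphs, but their universal bounds concern the centering output. They also asked which larger class of performance measures can be treated on the basis of functional properties such as monotonicity and convexity; such classes were later used for network design in \cite{SM18}.

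Several individual extremal properties of the path are classical. Fiedler \cite{Fiedler} gave a lower bound for the algebraic connectivity in terms of the edge connectivity, with equality for the path; for recent sharp results under degree constraints see \cite{AG,Zhu}. Among trees, the path maximizes and the star minimizes the Wiener index \cite{DEG}, and indeed the absolute value of every coefficient of the Laplacian characteristic polynomial \cite{ZG,Mohar}. Csikv\'ari \cite{Cs1,Cs2} showed that these coefficients and the extreme eigenvalues change monotonically under one operation, the generalized tree shift. The coefficient inequalities do not settle the second-order measure $\sum\lambda_i^{-2}$, which is a difference of two expressions in the coefficients. This measure has also been studied as the biharmonic index, with results for special families such as double stars \cite{Lin}. Nor can it be settled one eigenvalue at a time, since higher eigenvalues are in general minimized by star-like trees \cite{Friedman}.

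The first contribution of this paper is a comparison of whole covariance matrices. In Section \ref{sec:limits} we show that for every connected weighted graph $\G$ there is a random path $\Pa$ on the same nodes such that
\[
L_\G^\dagger\;\preceq\;\EE\big[L_\Pa^\dagger\big].
\]
The link weights of $\Pa$ are the $n-1$ Gomory--Hu cut values of $\G$, in random order. Consequently, for given cut values, every monotone convex function of the covariance attains its maximum at a path. If $\G$ has minimum cut $\eta_1$, we obtain
\[
\sum_{i=2}^{k+1}\frac1{\lambda_i}\;\le\;\frac1{\eta_1}\sum_{j=1}^{k}\frac1{4\sin^2(\pi j/2n)},\qquad k=1,\dots,n-1 .
\]
The case $k=1$ is Fiedler's inequality, and the unweighted case $k=n-1$ is the first-order bound of \cite{SM}. The same comparison gives sharp upper bounds for weighted networks, the exact first-order worst case for every output graph, and the upper bound conjectured in \cite{SM}. We also prove the conjectured lower bound for trees.

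The second contribution concerns measures that need not be convex. In Section \ref{sec:shift} we allow the branches in a tree shift to have arbitrary link weights and time constants. We show that for continuously differentiable $f$, the measure $\sum f(\lambda_i)$ never increases under a shift if and only if $\lambda f'(\lambda)$ is concave. This determines the extremal unweighted trees for $\sum\lambda_i^\alpha$ for every real $\alpha$. The proof also shows that the first-order dispersion of a connected unweighted network is stochastically smaller than that of the path. Section \ref{sec:apps} interprets the results for power networks and vehicle formations.

\begin{remark}
All proofs are collected in the appendix.
\end{remark}

\section{Mathematical Notations}

{\it Matrix Theory:} Let $n\ge2$. We write $\mathbf 1$ for the all-ones vector and $M_n=I-\frac1n\mathbf 1\mathbf 1\tp$ for the centering matrix. For $A\subseteq\{1,\dots,n\}$ with indicator vector $\mathbf 1_A$, put
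\[
\chi_A:=M_n\mathbf 1_A .
\]
Then $\chi_{A^c}=-\chi_A$, $\|\chi_A\|^2=|A|(n-|A|)/n$, and $\chi_{A\cup B}=\chi_A+\chi_B$ for disjoint $A,B$. The positive semidefinite order is denoted by $\preceq$ and the Moore--Penrose inverse by $\dagger$. Let $\mathbb S_n$ be the cone of positive semidefinite matrices $X$ with $X\mathbf 1=0$, and let $s_k(X)$ be the sum of the $k$ largest eigenvalues of $X$. The function $s_k$ is monotone and convex. If $s_k(X)\le s_k(Y)$ for all $k$, then $\|X\|\le\|Y\|$ in every unitarily invariant norm, by Ky Fan's dominance theorem \cite{Bhatia}.

{\it Graph Theory:} Graphs are finite, simple and undirected, with positive edge weights $w_e$. A graph is unweighted if all its weights equal $1$. The set of connected weighted graphs on the nodes $\{1,\dots,n\}$ is $\mathbb G_n$. The Laplacian $L_\G$ has eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_n$, and we put
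\[
\zeta_\G(p):=\sum_{i=2}^n\lambda_i^{-p}.
\]
The unweighted path and star are $\Pa_n$ and $\St_n$. The nonzero eigenvalues of $\Pa_n$ are $4\sin^2(\pi j/2n)$ for $j=1,\dots,n-1$. Those of $\St_n$ are $1,\dots,1,n$. The capacity $w_\G(\partial A)$ of the cut $(A,A^c)$ is the total weight of the edges that cross it.

\begin{definition}[cut sequence]
Let $\G\in\mathbb G_n$ and $t\ge0$. Call two nodes equivalent if no cut of capacity at most $t$ separates them, and let $c_\G(t)$ be the number of equivalence classes. The cut sequence of $\G$ is
\[
\eta_j(\G):=\min\{t:\ c_\G(t)\ge j+1\},\qquad j=1,\dots,n-1 .
\]
\end{definition}

These numbers are the edge weights of a Gomory--Hu tree of $\G$ \cite{GH}, although we use only the definition. The first one, $\eta_1(\G)$, is the minimum cut capacity. In a weighted tree the classes are the components left after deleting the edges of weight at most $t$, so the cut sequence is the sorted list of edge weights. In an unweighted graph every $\eta_j$ is at least $1$.

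For $\eta=(\eta_1,\dots,\eta_{n-1})$ with $0<\eta_1\le\dots\le\eta_{n-1}$, let $\mathbb G_n(\eta)$ be the set of $\G\in\mathbb G_n$ with $\eta_j(\G)\ge\eta_j$ for all $j$. Let $\mathbb P_n(\eta)$ be the finite set of paths that visit the nodes in any order and carry the weights $\eta_1,\dots,\eta_{n-1}$ in any order. Then $\mathbb P_n(\eta)\subseteq\mathbb G_n(\eta)$.

\section{Linear Consensus Networks and their Performance Measures}

Throughout, $\xi$ is Gaussian white noise with identity covariance and the coupling graph $\G$ belongs to $\mathbb G_n$. The formulas in this section are taken from \cite[Theorems 1 and 2]{SM}.

\subsection{First-Order Consensus Networks}

A first-order consensus (FOC) network is
\[
\dot x=-L_\G x+\xi,\qquad y=Cx,\qquad C\mathbf 1=0 .
\]
In steady state the disagreement $M_nx$ is a centered Gaussian vector with covariance $\frac12L_\G^\dagger$. With $Q=C\tp C\in\mathbb S_n$, the output variance is
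\begin{equation}\label{eq:foc}
\rss(L_\G;Q)=\tfrac12\Tr(QL_\G^\dagger).
\end{equation}
If $Q$ is the Laplacian of a graph $\Q$, then $\Q$ is called the output graph. The steady-state dispersion $\|M_nx\|^2$ is a random variable, which we denote by $\Delta_\G$. Its mean is $\rss(L_\G;M_n)=\frac12\zeta_\G(1)$.

\begin{definition}[convex measure]
A convex measure is a convex function $\Phi:\mathbb S_n\to\mathbb R$ such that $\Phi(X)\le\Phi(Y)$ whenever $X\preceq Y$. Its value on the network is $\Phi(L_\G^\dagger)$. It is symmetric if it is unchanged by relabeling the nodes.
\end{definition}

Examples include \eqref{eq:foc} for every $Q$, the largest node variance, every unitarily invariant norm of the covariance, and $\zeta_\G(p)$ for $p\ge1$. A convex measure need not be a function of the eigenvalues.

\subsection{Second-Order Consensus Networks}

For a damping parameter $\beta>0$, the two second-order consensus (SOC) networks are
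\[
\textbf{Type 1:}\ \ \ddot x=-L_\G x-\beta\dot x+\xi,\qquad\qquad
\textbf{Type 2:}\ \ \ddot x=-L_\G x-\beta L_\G\dot x+\xi .
\]
The position disagreement in Type 1 and the velocity disagreement in Type 2 both have covariance $\frac1{2\beta}L_\G^\dagger$. Every result on the FOC covariance therefore applies to them. The mean position dispersion in Type 2 is
\begin{equation}\label{eq:soc}
\rss^{(2)}(\G)=\frac1{2\beta}\,\zeta_\G(2).
\end{equation}

\section{Fundamental Limits on Convex Performance Measures}\label{sec:limits}

\subsection{Domination by Random Paths}

The following theorem is our main result.

\begin{theorem}\label{thm:main}
For every $\G\in\mathbb G_n(\eta)$ there is a probability distribution on $\mathbb P_n(\eta)$ such that
\begin{equation}\label{eq:main}
L_\G^\dagger\;\preceq\;\EE\big[L_\Pa^\dagger\big].
\end{equation}
In particular, if $\G$ is connected and unweighted, then $L_\G^\dagger$ is bounded by an average over relabeled copies of $\Pa_n$.
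\end{theorem}

The distribution depends on $\G$ but not on the output or the measure. The paths may use links that are absent from $\G$. There is no corresponding inequality $L_\G\succeq\EE[L_\Pa]$ for the Laplacians. For $\G=\St_n$ with $n\ge4$, equality of the traces would force $L_\G=\EE[L_\Pa]$, but the star contains no spanning path.

\begin{corollary}\label{cor:convex}
For every convex measure $\Phi$,
\[
\max_{\G\in\mathbb G_n(\eta)}\Phi(L_\G^\dagger)=\max_{\Pa\in\mathbb P_n(\eta)}\Phi(L_\Pa^\dagger).
\]
If $\Phi$ is also symmetric, then every $\G\in\mathbb G_n$ with minimum cut $\eta_1$ satisfies
\[
\Phi(L_\G^\dagger)\le\Phi\big(\eta_1^{-1}L_{\Pa_n}^\dagger\big).
\]
\end{corollary}

\begin{remark}
Convexity in the covariance cannot be replaced by convexity in the Laplacian. The measure $\Tr\,e^{-tL_\G}$ is convex and decreasing in $L_\G$. For an unweighted tree with degrees $d_i$ it equals
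\[
n-2(n-1)t+\tfrac12t^2\Big(2(n-1)+\sum_i d_i^2\Big)+O(t^3).
\]
For $n\ge4$ and small $t>0$, the star is therefore worse than the path.
\end{remark}

\subsection{Universal Bounds on the Spectrum}

\begin{theorem}\label{thm:fan}
Let $\G\in\mathbb G_n$ have minimum cut $\eta_1$.
\begin{enumerate}
\item[(a)] For $k=1,\dots,n-1$,
\begin{equation}\label{eq:fan}
\sum_{i=2}^{k+1}\frac1{\lambda_i}\;\le\;\frac1{\eta_1}\sum_{j=1}^{k}\frac1{4\sin^2(\pi j/2n)} .
\end{equation}
Equality holds for all $k$ if $\G$ is a path with equal weights.
\item[(b)] For $p\ge1$ we have $\zeta_\G(p)\le\eta_1^{-p}\zeta_{\Pa_n}(p)$. For $p>1$, equality holds if and only if $\G$ is a path with equal weights.
\item[(c)] Every unweighted tree $\T$ on $n$ nodes satisfies, in every unitarily invariant norm,
\[
\|L_{\St_n}^\dagger\|\le\|L_\T^\dagger\|\le\|L_{\Pa_n}^\dagger\| .
\]
\end{enumerate}
\end{theorem}

The sums in \eqref{eq:fan} cannot be replaced by single terms or by products. The nonzero eigenvalues of $\St_4$ are $1,1,4$ and those of $\Pa_4$ are $2-\sqrt2,\,2,\,2+\sqrt2$. Both $\lambda_3$ and $\lambda_2\lambda_3$ are smaller for the star.

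The next result proves the conjecture stated after Theorem 8 of \cite{SM}, and extends its upper bound to weighted graphs.

\begin{corollary}\label{cor:conj}
A Type 2 SOC network whose coupling graph has minimum cut $\eta_1$ satisfies
\begin{equation}\label{eq:conj}
\rss^{(2)}(\G)\;\le\;\frac{(n^2-1)(2n^2+7)}{360\,\beta\,\eta_1^2},
\end{equation}
with equality if and only if $\G$ is a path with equal weights. In particular, $\Pa_n$ is the unique worst connected unweighted graph. Every unweighted tree $\T$ satisfies
\[
\rss^{(2)}(\T)\;\ge\;\frac1{2\beta}\Big(n-2+\frac1{n^2}\Big),
\]
with equality if and only if $\T$ is a star.
\end{corollary}

\subsection{Bounds via the Output Graph and the Cut Sequence}

For the output variance, the maximum in Corollary \ref{cor:convex} has a combinatorial form.

\begin{corollary}\label{cor:output}
\leavevmode
\begin{enumerate}
\item[(a)] Let $\Q$ be an output graph with weights $q_{uv}$. The maximum of $\rss(L_\G;L_\Q)$ over connected unweighted graphs $\G$ equals
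\[
\frac12\max_\pi\sum_{\{u,v\}}q_{uv}\,|\pi(u)-\pi(v)|,
\]
where $\pi$ ranges over the permutations of the nodes.
\item[(b)] Let $b_1\ge\dots\ge b_{n-1}$ be the numbers $j(n-j)$, $j=1,\dots,n-1$, in decreasing order. Then
\[
\max_{\G\in\mathbb G_n(\eta)}\rss(L_\G;M_n)=\frac1{2n}\sum_{j=1}^{n-1}\frac{b_j}{\eta_j}.
\]
The maximum is attained by a path whose weights increase from the middle outwards.
\item[(c)] If $\G$ has minimum cut $\eta_1$, every coordinate of the FOC disagreement has variance at most $(n-1)(2n-1)/(12n\eta_1)$.
\end{enumerate}
\end{corollary}

The maximum in (a) is the maximum linear arrangement number of the output graph. Table \ref{tab} lists the bounds for weighted networks. Cut capacities thus supply the sharp upper limits that the specifications considered in \cite{SM} cannot.

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|l|l||c|}
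\hline
Known Specification & Performance Measure & Sharp Upper Bound\\
\hline\hline
minimum cut $\eta_1$ & FOC, variance in the $k$ slowest modes & $\frac1{8\eta_1}\sum_{j\le k}\csc^2\frac{\pi j}{2n}$\\
\hline
minimum cut $\eta_1$ & FOC, largest node variance & $\frac{(n-1)(2n-1)}{12n\eta_1}$\\
\hline
minimum cut $\eta_1$ & FOC, mean dispersion & $\frac{n^2-1}{12\eta_1}$\\
\hline
minimum cut $\eta_1$ & Type 2 SOC, mean position dispersion & $\frac{(n^2-1)(2n^2+7)}{360\beta\eta_1^2}$\\
\hline
cut sequence $\eta$ & FOC, mean dispersion & $\frac1{2n}\sum_j b_j/\eta_j$\\
\hline
\end{tabular}
\caption{\small Upper limits for connected weighted coupling graphs. Each is attained by a path.}
\label{tab}
\end{table}

\section{Performance Measures that are Monotone under Shifts}\label{sec:shift}

We now consider spectral measures
\[
F_f(\G):=\sum_{i=2}^nf(\lambda_i)
\]
with no convexity assumption. For trees, the following operation is the generalized tree shift of \cite{Cs1}.

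\begin{definition}[shift]
Take a path with $\ell\ge1$ edges of equal weight and end nodes $u,v$. Let $\Hh_1,\Hh_2$ be connected weighted graphs, called branches, each with a root and at least one other node. Form $\G_1$ by identifying the root of $\Hh_1$ with $u$ and the root of $\Hh_2$ with $v$. Form $\G_0$ by identifying both roots with $u$. The passage from $\G_1$ to $\G_0$ is a shift.
\end{definition}

In Theorem \ref{thm:shift} we also let each non-root node of a branch have its own time constant $\theta_i>0$. The nodes of the path keep time constant $1$. The unforced dynamics is then $\Theta\dot x=-L_\G x$ with $\Theta=\mathbf{diag}(\theta_i)$, and the $\lambda_i$ in $F_f$ are the eigenvalues of $\Theta^{-1}L_\G$. Everywhere else $\Theta=I$.

\begin{theorem}\label{thm:shift}
For a continuously differentiable $f:(0,\infty)\to\mathbb R$, the following are equivalent.
\begin{enumerate}
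\item[(i)] $F_f(\G_0)\le F_f(\G_1)$ for every shift, with arbitrary link weights and time constants in the branches.
\item[(ii)] The function $\lambda f'(\lambda)$ is concave.
\end{enumerate}
If $f$ is of class $C^3$ and $(\lambda f'(\lambda))''<0$ everywhere, the inequality in (i) is strict.
\end{theorem}

Condition (ii) holds for $\lambda^{-p}$ with $p>0$, for $\log(\lambda+s)$ with $s\ge0$, for $-\lambda\log\lambda$ and for $-e^\lambda$. It holds with equality for $\lambda$ and $\log\lambda$, which reflects the fact that a shift preserves the sum and the product of the nonzero eigenvalues.

\begin{corollary}\label{cor:trees}
Let $f$ be continuously differentiable with $\lambda f'(\lambda)$ concave. Every unweighted tree $\T$ on $n$ nodes satisfies
\[
F_f(\St_n)\le F_f(\T)\le F_f(\Pa_n).
\]
If $f$ is also nonincreasing, the upper bound holds for all connected unweighted graphs. For real $\alpha<1$ with $\alpha\neq0$, the star uniquely minimizes and the path uniquely maximizes $\sum_{i\ge2}\lambda_i^\alpha$ among unweighted trees. For $\alpha>1$ their roles are exchanged.
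\end{corollary}

The structure behind Theorem \ref{thm:shift} also orders the entire distribution of the dispersion.

\begin{theorem}\label{thm:tail}
For FOC networks, every shift and every $r\ge0$ satisfy
\[
\Pr(\Delta_{\G_0}>r)\le\Pr(\Delta_{\G_1}>r).
\]
Consequently,
\[
\Pr(\Delta_\G>r)\le\Pr(\Delta_{\Pa_n}>r)\qquad\text{and}\qquad\Pr(\Delta_\T>r)\ge\Pr(\Delta_{\St_n}>r)
\]
for every connected unweighted graph $\G$ and every unweighted tree $\T$ on $n$ nodes.
\end{theorem}

Unlike Theorem \ref{thm:fan}, the comparison with the path does not extend to all weighted graphs of minimum cut $1$. For $n\ge3$, the cycle with weights $\frac12$ has the same mean dispersion as $\Pa_n$ but a different distribution, so neither is stochastically smaller than the other.

\section{Interpretation of the Limits for Two Real-World Networks}\label{sec:apps}

\subsection{Angle Dispersion in Power Networks that Survive Line Outages}

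With identical generators, the linearized swing equations form a Type 1 SOC network whose link weights are the line susceptances \cite{SM}. Suppose that every susceptance is at least $b$ and that the grid remains connected after any $k$ line outages. Then $\eta_1\ge(k+1)b$. By Theorem \ref{thm:fan}, the mean angle dispersion is at most
\[
\frac{n^2-1}{12\,\beta\,(k+1)\,b},
\]
and a ring attains this value when $k=1$. The same outage criterion bounds the variance at each bus and the variance carried by any number of slow modes, through the first two rows of Table \ref{tab} divided by $\beta$.

\subsection{Position Error and Kinetic Energy in Vehicle Formations}

A formation controlled by relative positions and relative velocities is a Type 2 SOC network. By Corollary \ref{cor:conj}, the string has the largest mean position dispersion among all connected communication graphs with unit gains, and this value is asymptotic to $n^4/(180\beta)$. The squared norm of the velocity disagreement has the distribution of $\Delta_\G/\beta$. By Theorem \ref{thm:tail}, the string also maximizes the probability that the kinetic energy relative to the mean motion exceeds any given level.

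\section{Discussion and Conclusion}

For given cut values, paths are worst-case topologies for all monotone convex functions of the first-order covariance. For spectral measures, concavity of $\lambda f'(\lambda)$ is the exact condition for monotonicity under shifts with arbitrary branches. Neither class contains the other. For example, $\zeta_\G(p)$ with $0<p<1$ is not convex in the covariance, while the largest node variance is not spectral.

Three questions are not settled here. First, the Type 2 position variance with a general output is $\frac1{2\beta}\Tr\big(Q(L_\G^\dagger)^2\big)$. It is not monotone in $L_\G^\dagger$ in general, so Theorem \ref{thm:main} does not apply to it. Second, when the cut values are unequal, we have identified the worst order of the weights along the path only for the mean dispersion. Third, our proof that (i) implies (ii) in Theorem \ref{thm:shift} uses unequal time constants, so the class of measures that are monotone on unweighted trees alone may be larger.

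\section{Appendix}

\section*{Definitions and Notations}

For an edge $e$ of a tree $\T$, let $A_e$ be the node set of either component of $\T-e$. The matrix $\chi_{A_e}\chi_{A_e}\tp$ does not depend on the choice. The weight $w(F)$ of a subgraph $F$ is the product of its edge weights, and $\mathfrak T$ is the sum of the weights of the spanning trees of $\G$. A two-forest is a spanning forest with two components. We use Kirchhoff's formula \cite{Chaiken}: for standard basis vectors $\mathbf e_u,\mathbf e_v$,
\begin{equation}\label{eq:kirchhoff}
(\mathbf e_u-\mathbf e_v)\tp L_\G^\dagger(\mathbf e_u-\mathbf e_v)=\frac1{\mathfrak T}\sum_{\substack{\text{two-forests }F\\ \text{separating }u,v}}w(F).
\end{equation}

A function on $(0,\infty)$ is completely monotone if it is the Laplace transform of a nonnegative measure on $[0,\infty)$. This class is closed under products, positive linear combinations and finite pointwise limits.

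\section*{Proof of Theorem \ref{thm:main}}

We pass from the graph to its spanning trees, and then from trees to paths. The first step is a rearrangement of \eqref{eq:kirchhoff}. Weighting the edges of a tree by cut capacities is a device familiar from oblivious routing \cite{Racke}.

\begin{lemma}\label{lem:trees}
Let $\T$ be a random spanning tree of $\G$, chosen with probability $w(\T)/\mathfrak T$. Then
\begin{equation}\label{eq:average}
L_\G^\dagger=\EE\sum_{e\in\T}\frac{\chi_{A_e}\chi_{A_e}\tp}{w_\G(\partial A_e)} .
\end{equation}
In particular, every weighted tree satisfies
\begin{equation}\label{eq:tree}
L_\T^\dagger=\sum_{e\in\T}w_e^{-1}\chi_{A_e}\chi_{A_e}\tp .
\end{equation}
\end{lemma}

\begin{proof}
Let $F$ be a two-forest with components $A$ and $A^c$. The spanning trees that contain $F$ are the graphs $F+e$ with $e$ crossing this cut. Hence
\[
w(F)=\sum_{e\text{ crossing }(A,A^c)}\frac{w(F+e)}{w_\G(\partial A)} .
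\]
Substitute this in \eqref{eq:kirchhoff}. The pairs $(F,e)$ correspond bijectively to the pairs $(\T,e)$ with $e\in\T$. Moreover, $((\mathbf e_u-\mathbf e_v)\tp\chi_A)^2$ equals $1$ if $A$ separates $u$ from $v$, and $0$ otherwise. Thus the two sides of \eqref{eq:average} have the same quadratic form on every vector $\mathbf e_u-\mathbf e_v$. A symmetric matrix that annihilates $\mathbf 1$ is determined by these values.
\end{proof}

\begin{lemma}\label{lem:capacities}
Let $\T$ be a spanning tree of $\G$, and let $c_1\le\dots\le c_{n-1}$ be the capacities $w_\G(\partial A_e)$, $e\in\T$. Then $c_j\ge\eta_j(\G)$ for every $j$.
\end{lemma}

\begin{proof}
Delete from $\T$ the $j$ edges with capacities $c_1,\dots,c_j$. This leaves $j+1$ components. Two nodes in different components are separated by the cut of a deleted edge, and this cut has capacity at most $c_j$ in $\G$. Hence $c_\G(c_j)\ge j+1$.
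\end{proof}

The second step rests on a random rewiring at a branch point.

\begin{lemma}\label{lem:rewire}
Let $\T$ be a weighted tree and $v$ a node of degree at least three. Choose three edges $\{v,v_i\}$ with weights $w_i$, $i=1,2,3$, and let $A_i$ be the component of $\T-v$ that contains $v_i$. For $i\ne j$, let $\T_{ij}$ be the tree obtained by replacing $\{v,v_i\}$ with an edge $\{v_j,v_i\}$ of weight $w_i$. Put $W=w_1+w_2+w_3$ and $B=A_1\cup A_2\cup A_3$. Then
\begin{equation}\label{eq:rewire}
\sum_{i\ne j}\frac{w_j}{2W}\,L_{\T_{ij}}^\dagger=L_\T^\dagger+\frac1W\,\chi_B\chi_B\tp .
\end{equation}
\end{lemma}

\begin{proof}
Write $a_i=\chi_{A_i}$. In $\T_{ij}$ the moved edge still cuts off $A_i$, and the edge $\{v,v_j\}$ cuts off $A_i\cup A_j$ instead of $A_j$. Every other edge induces the same partition as in $\T$. By \eqref{eq:tree},
\[
w_j\big(L_{\T_{ij}}^\dagger-L_\T^\dagger\big)=(a_i+a_j)(a_i+a_j)\tp-a_ja_j\tp=a_ia_i\tp+a_ia_j\tp+a_ja_i\tp .
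\]
The sum of the right-hand side over the six ordered pairs $(i,j)$ is
\[
2\sum_ia_ia_i\tp+2\sum_{i\ne j}a_ia_j\tp=2(a_1+a_2+a_3)(a_1+a_2+a_3)\tp=2\chi_B\chi_B\tp .
\]
The six numbers $w_j/2W$ sum to $1$, so \eqref{eq:rewire} follows.
\end{proof}

We now prove the theorem. First let $\T$ be a tree whose edge weights are $\eta_1,\dots,\eta_{n-1}$ in some order. There are finitely many such trees, and we define a Markov chain on them. A path stays where it is. For each other tree, fix $v,v_1,v_2,v_3$ as in Lemma \ref{lem:rewire} and move to $\T_{ij}$ with probability $w_j/2W$.

Let $\T=\T_0,\T_1,\dots$ be a trajectory of the chain. By \eqref{eq:rewire}, the matrices $\EE[L_{\T_k}^\dagger]$ increase in the positive semidefinite order. The set $B$ is nonempty and does not contain $v$, so $\|\chi_B\|^2\ge\frac12$. Therefore
\[
\EE\,\Tr L_{\T_{k+1}}^\dagger-\EE\,\Tr L_{\T_k}^\dagger\;\ge\;\frac{\Pr(\T_k\text{ is not a path})}{6\,\eta_{n-1}} .
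\]
The traces are bounded, so the probability on the right tends to zero. The chain is thus absorbed almost surely at a path $\Pa\in\mathbb P_n(\eta)$. Letting $k\to\infty$ gives $L_\T^\dagger\preceq\EE[L_\Pa^\dagger]$.

Now let $\G\in\mathbb G_n(\eta)$. For each spanning tree $\T$ of $\G$, order the edges by their capacities $w_\G(\partial A_e)$ and give the $j$th edge the new weight $\eta_j$. Call the resulting weighted tree $\widehat\T$. By Lemma \ref{lem:capacities}, no new weight exceeds the corresponding capacity. Hence \eqref{eq:average} and \eqref{eq:tree} give
\[
L_\G^\dagger\preceq\EE\big[L_{\widehat\T}^\dagger\big].
\]
Applying the tree case to each $\widehat\T$ proves \eqref{eq:main}. For an unweighted graph take $\eta=(1,\dots,1)$. \qed

\section*{Proof of Corollary \ref{cor:convex}}

By Theorem \ref{thm:main}, monotonicity and convexity,
\[
\Phi(L_\G^\dagger)\le\Phi\big(\EE[L_\Pa^\dagger]\big)\le\EE\,\Phi(L_\Pa^\dagger)\le\max_{\Pa\in\mathbb P_n(\eta)}\Phi(L_\Pa^\dagger).
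\]
The maximum is attained in $\mathbb G_n(\eta)$ because $\mathbb P_n(\eta)\subseteq\mathbb G_n(\eta)$. For the second statement take $\eta=(\eta_1,\dots,\eta_1)$. All paths in $\mathbb P_n(\eta)$ are then relabelings of one another. \qed

\section*{Proof of Theorem \ref{thm:fan}}

Part (a) is Corollary \ref{cor:convex} with $\Phi=s_k$. The inequality in (b) is Corollary \ref{cor:convex} with $\Phi(X)=\Tr X^p$.

Suppose that equality holds in (b) with $p>1$. The function $\Tr X^p$ is strictly increasing on $\mathbb S_n$, so \eqref{eq:main} is an equality. It is also strictly convex, so $L_\Pa^\dagger$ is almost surely constant. Hence $L_\G^\dagger=L_\Pa^\dagger$ for a path $\Pa$ with equal weights, and $\G=\Pa$. The converse is immediate.

The upper bound in (c) follows from (a) and Ky Fan's dominance theorem. For the lower bound, let $\T$ be a tree other than the star, so that $n\ge4$. Some edge has at least two nodes on each side. By \eqref{eq:tree},
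\[
s_{n-1}(L_\T^\dagger)=\frac1n\sum_e|A_e|(n-|A_e|)\ge\frac{(n-2)(n-1)+2(n-2)}n=n-1-\frac2n .
\]
This exceeds $n-2+\frac1n=s_{n-1}(L_{\St_n}^\dagger)$. The nonzero Laplacian eigenvalues of $\T$ have mean $2$, so $1/\lambda_n\le\frac12$. Hence
\[
s_{n-2}(L_\T^\dagger)\ge n-\frac32-\frac2n\ge n-2 .
\]
The average $s_k/k$ is nonincreasing in $k$. It follows that $s_k(L_\T^\dagger)\ge k=s_k(L_{\St_n}^\dagger)$ for $k\le n-2$, and Ky Fan's theorem applies again. \qed

\section*{Proof of Corollary \ref{cor:conj}}

The value for the path, recorded in \cite{SM}, is
\[
\zeta_{\Pa_n}(2)=\frac{(n^2-1)^2}{36}-\frac2n\binom{n+2}5=\frac{(n^2-1)(2n^2+7)}{180}.
\]
Thus \eqref{eq:conj} and its equality case follow from \eqref{eq:soc} and Theorem \ref{thm:fan}(b). Unweighted graphs have $\eta_1\ge1$. The lower bound is Theorem \ref{thm:fan}(c) for the Frobenius norm. Its equality case is the case $\alpha=-2$ of Corollary \ref{cor:trees}, which is proved independently below. \qed

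\section*{Proof of Corollary \ref{cor:output}}

Let $\Pa$ be a path, let $S_j$ be the set of its first $j$ nodes, and let $w_j$ be the weight of its $j$th edge. By \eqref{eq:tree},
\begin{equation}\label{eq:pathvalue}
\Tr(QL_\Pa^\dagger)=\sum_{j=1}^{n-1}w_j^{-1}\,\chi_{S_j}\tp Q\,\chi_{S_j}.
\end{equation}
All three parts follow by combining \eqref{eq:pathvalue} with Corollary \ref{cor:convex}.

For (a), take $w_j=1$ and $Q=L_\Q$. The $j$th term is $w_\Q(\partial S_j)$. If $\pi$ gives the positions along the path, the pair $\{u,v\}$ crosses exactly $|\pi(u)-\pi(v)|$ of these cuts.

For (b), take $Q=M_n$. The $j$th term is $j(n-j)/(nw_j)$. By the rearrangement inequality, the sum is largest when the smallest weights are matched with the largest values of $j(n-j)$.

For (c), use the symmetric convex measure $\max_iX_{ii}$. The $i$th diagonal entry of $L_{\Pa_n}^\dagger$ is
\[
\frac1{n^2}\Big(\sum_{j=1}^{i-1}j^2+\sum_{j=1}^{n-i}j^2\Big)\le\frac1{n^2}\sum_{j=1}^{n-1}j^2=\frac{(n-1)(2n-1)}{6n},
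\]
with equality at the ends of the path. \qed

\section*{Proof of Theorem \ref{thm:shift}}

Fix a shift on $n$ nodes. For a network with time constants $\Theta$, put $\widetilde L=\Theta^{-1/2}L\Theta^{-1/2}$. Define monic polynomials of degree $n-1$ by
\[
z\,p_i(z)=\det(zI-\widetilde L_{\G_i})\quad(i=0,1),\qquad p_t=(1-t)p_0+tp_1\quad(0\le t\le1).
\]
Let $J\subset(0,\infty)$ be a compact interval that contains the roots of $p_0$ and $p_1$.

For trees, the product formula in part (a) of the next lemma is due to Csikv\'ari \cite{Cs2}. Part (b) uses real-rooted convex combinations of polynomials, a standard device; see for example \cite{MSS}. Part (c) is what carries the comparison from coefficients to general functions of the eigenvalues.

\begin{lemma}\label{lem:pencil}
There are a constant $c>0$ and a monic polynomial $g$ of degree $n-4$ with the following properties.
\begin{enumerate}
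\item[(a)] $p_1(z)-p_0(z)=c\,z\,g(z)$.
\item[(b)] For every $t\in[0,1]$, all roots of $p_t$ lie in $J$.
\item[(c)] For every $t\in[0,1]$ there is a finitely supported probability measure $\sigma_t$ on $J^3$ such that
\begin{equation}\label{eq:triple}
\frac{g(z)}{p_t(z)}=\int\frac{d\sigma_t(a)}{(z-a_1)(z-a_2)(z-a_3)} .
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
{\it Part (a).} List the root of $\Hh_i$ first and write
\[
\widetilde L_{\Hh_i}=\begin{bmatrix}d_i&-\mathbf b_i\tp\\-\mathbf b_i&D_i\end{bmatrix},\qquad K_i=D_i-\frac{\mathbf b_i\mathbf b_i\tp}{d_i}.
\]
Here $d_i>0$ and $\mathbf b_i\ne0$. Since $\Hh_i$ is connected, the Schur complement $K_i$ is positive semidefinite with a one-dimensional kernel. Hence $\det(zI-K_i)=zg_i(z)$, where $g_i$ is monic with positive roots. Put
\[
q_i(z)=\det(zI-D_i),\qquad Y_i(z)=d_i+\mathbf b_i\tp(zI-D_i)^{-1}\mathbf b_i .
\]
The determinant formula for a rank-one update gives $q_iY_i=d_i\,z\,g_i$.

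Eliminating the non-root nodes of $\Hh_i$ from $zI-\widetilde L$ multiplies the determinant by $q_i$ and subtracts $Y_i$ from the diagonal entry of the node where $\Hh_i$ is attached. Let $N$ be $zI$ minus the Laplacian of the central path. Let $N_u$, $N_v$ and $N_{uv}$ be its principal minors with the indicated nodes deleted. Then
\begin{align*}
zp_1&=q_1q_2\big(\det N-Y_1N_u-Y_2N_v+Y_1Y_2N_{uv}\big),\\
zp_0&=q_1q_2\big(\det N-(Y_1+Y_2)N_u\big).
\end{align*}
The path has equal weights, so $N_u=N_v$. Subtracting gives (a) with $c=d_1d_2$ and $g=g_1g_2N_{uv}$.

If the path has $\ell$ edges of weight $w$, the roots of $N_{uv}$ are $4w\sin^2(\pi j/2\ell)$ for $j=1,\dots,\ell-1$. These are also the nonzero eigenvalues of the path with the node $v$ removed. Let $\gamma_1\le\dots\le\gamma_{n-4}$ be the roots of $g$.

{\it Part (b).} Let $\widetilde L'$ be the matrix of the network formed by the path and $\Hh_1$ alone, and put $R(z)=(zI-\widetilde L')^{-1}$. Eliminating only $\Hh_2$ gives
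\[
zp_t(z)=q_2(z)\det(zI-\widetilde L')\Big[1-Y_2(z)\big((1-t)R_{uu}(z)+tR_{vv}(z)\big)\Big].
\]
For $\operatorname{Im}z>0$, the numbers $Y_2(z)$, $R_{uu}(z)$ and $R_{vv}(z)$ lie in the open lower half-plane. A product of two numbers in that half-plane cannot equal $1$. Hence $p_t$ has only real roots.

Denote these roots by $\nu_1(t)\le\dots\le\nu_{n-1}(t)$. They are continuous in $t$. We claim that
\begin{equation}\label{eq:between}
\nu_j(t)\text{ lies between }\nu_j(0)\text{ and }\nu_j(1).
\end{equation}
Otherwise $\nu_j$ takes every value in some open interval at two different times. Since $p_t(z)$ is affine in $t$, each such value is a root of $p_0$, which is impossible. This proves \eqref{eq:between} and (b).

{\it Part (c).} Let $L_*$ be the direct sum of $K_1$, $K_2$, the Laplacian of the path with $v$ removed, and a zero entry for $v$. Its characteristic polynomial is $z^4g(z)$.

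Both $\widetilde L_{\G_0}$ and $\widetilde L_{\G_1}$ are obtained from $L_*$ by adding three positive semidefinite matrices of rank one. One comes from the last edge of the path. The other two come from the identity
\[
\widetilde L_{\Hh_i}=\begin{bmatrix}0&0\\0&K_i\end{bmatrix}+\frac1{d_i}\begin{bmatrix}d_i\\-\mathbf b_i\end{bmatrix}\begin{bmatrix}d_i\\-\mathbf b_i\end{bmatrix}\tp .
\]
Weyl's inequalities therefore give
\begin{equation}\label{eq:interlace}
\nu_j(t)\le\gamma_j\le\nu_{j+3}(t),\qquad j=1,\dots,n-4,
\end{equation}
for $t=0$ and $t=1$. By \eqref{eq:between}, they hold for all $t\in[0,1]$.

Fix $t$, put $\gamma_j=\infty$ for $j>n-4$, and define
\[
\nu_j'=\min(\nu_{j+1},\gamma_j)\quad(j\le n-2),\qquad \nu_j''=\min(\nu_{j+1}',\gamma_j)\quad(j\le n-3).
\]
From \eqref{eq:interlace} we obtain $\nu_j\le\nu_j'\le\nu_{j+1}$ and $\nu_j'\le\gamma_j\le\nu_{j+2}'$. These in turn give $\nu_j'\le\nu_j''\le\nu_{j+1}'$ and $\nu_j''\le\gamma_j\le\nu_{j+1}''$. Here the inequalities involving $\gamma_j$ are for $j\le n-4$.

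Let $r_1$ and $r_2$ be the monic polynomials with roots $\nu_j'$ and $\nu_j''$. In the product
\[
\frac g{p_t}=\frac{r_1}{p_t}\cdot\frac{r_2}{r_1}\cdot\frac g{r_2},
\]
each factor is a ratio of monic polynomials whose degrees differ by one and whose roots interlace. Such a ratio has the form $\sum_k m_k/(z-x_k)$, where the $x_k$ are roots of the denominator, $m_k\ge0$ and $\sum_km_k=1$. Taking $\sigma_t$ to be the product of these three probability measures proves \eqref{eq:triple}.
\end{proof}

{\bf (ii) implies (i).} Put $h(\lambda)=\lambda f'(\lambda)$. We use only that $h$ is concave on $J$.

Suppose first that $h$ is a polynomial. Then $f$ is a polynomial plus a multiple of $\log z$, so it is analytic in the right half-plane. Let $\Gamma$ be a positively oriented contour around $J$ in that half-plane. We have
\[
\sum_jf(\nu_j(t))=\frac1{2\pi i}\oint_\Gamma f(z)\,\frac{p_t'(z)}{p_t(z)}\,dz .
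\]
Differentiate in $t$, integrate by parts in $z$, and apply Lemma \ref{lem:pencil}. This gives
\begin{equation}\label{eq:derivative}
\frac d{dt}\sum_jf(\nu_j(t))=-\frac c{2\pi i}\oint_\Gamma h(z)\,\frac{g(z)}{p_t(z)}\,dz=-c\int h[a_1,a_2,a_3]\,d\sigma_t(a).
\end{equation}
Here $h[a_1,a_2,a_3]$ is the second divided difference. It equals $\frac12h''(x)$ for some $x\in J$ and is therefore nonpositive. Integrating over $t$ yields $F_f(\G_0)\le F_f(\G_1)$.

A general continuous concave $h$ is the uniform limit on $J$ of its Bernstein polynomials, which are concave on $J$. The corresponding functions $f$, normalized at one point of $J$, also converge uniformly on $J$. The inequality passes to the limit.

For strictness, suppose that $f\in C^3$ and $h''<0$ on $J$. For small $\epsilon>0$, the function $f(\lambda)+\epsilon\lambda^2$ still satisfies the concavity condition on $J$. By \eqref{eq:derivative}, the sum of the squared eigenvalues is smaller for $\G_1$ than for $\G_0$ by exactly $2c$. Hence
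\[
F_f(\G_1)-F_f(\G_0)\ge2c\epsilon>0 .
\]

{\bf (i) implies (ii).} Suppose first that $f$ is smooth and that $h''(\lambda_*)>0$ for some $\lambda_*>0$. Take a central path with one edge of weight $\lambda_*/2$. Let each branch have a single non-root node, with time constant $\epsilon$, joined to the root by an edge of weight $\epsilon\lambda_*$.

As $\epsilon\to0$, the entries of $\widetilde L$ that couple the branches to the path tend to zero. The three nonzero eigenvalues of both $\G_0$ and $\G_1$ therefore tend to $\lambda_*$. For small $\epsilon$ we can choose $J$ so that $h''>0$ on $J$. The strict inequality just proved, applied to $-f$, gives $F_f(\G_0)>F_f(\G_1)$. This contradicts (i).

Now let $f$ be only continuously differentiable. Multiplying all link weights by $s>0$ shows that $f(s\lambda)$ satisfies (i) whenever $f$ does. So does the smooth function $\int f(s\lambda)\varphi(s)\,ds$, for every smooth probability density $\varphi$ with compact support in $(0,\infty)$. By the smooth case, $\int h(s\lambda)\varphi(s)\,ds$ is concave in $\lambda$. Letting $\varphi$ concentrate at $s=1$ shows that $h$ is concave. \qed

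\section*{Proof of Corollary \ref{cor:trees}}

A tree other than the star has an edge whose two ends both have degree at least two. The shift along this edge, with $\ell=1$, creates one more leaf. Repeating this step leads to the star.

A tree other than the path has a node of degree at least three. Start at a leaf $v$ and walk to the first such node $u$. Divide the remaining branches at $u$ into two nonempty groups $\Hh_1$ and $\Hh_2$. The tree is then the network $\G_0$ of a shift whose network $\G_1$ has one leaf fewer. Repeating this step leads to the path.

Thus every unweighted tree lies on a sequence of shifts from $\Pa_n$ to $\St_n$, and Theorem \ref{thm:shift} gives both bounds. If $\T$ is a spanning tree of $\G$, then $L_\T\preceq L_\G$, so $\lambda_i(\T)\le\lambda_i(\G)$ for all $i$. This extends the upper bound to connected graphs when $f$ is nonincreasing.

For $f(\lambda)=\lambda^\alpha$ we have
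\[
(\lambda f'(\lambda))''=\alpha^2(\alpha-1)\lambda^{\alpha-2}.
\]
The strict part of Theorem \ref{thm:shift} applies to $f$ when $\alpha<1$ and $\alpha\ne0$, and to $-f$ when $\alpha>1$. \qed

\section*{Proof of Theorem \ref{thm:tail}}

The dispersion $\Delta_\G$ has the distribution of $\sum_{i\ge2}Z_i^2/(2\lambda_i)$, where the $Z_i$ are independent standard normal variables. With the notation of Lemma \ref{lem:pencil}, put
\[
\Psi_t(s)=\prod_j\Big(1+\frac s{\nu_j(t)}\Big)^{-1/2}=\Big(\frac{p_t(0)}{p_t(-s)}\Big)^{1/2},\qquad s>0 .
\]
Each $\Psi_t$ is completely monotone, and $\Psi_i(s)=\EE\,e^{-s\Delta_{\G_i}}$ for $i=0,1$.

By Lemma \ref{lem:pencil}(a), $p_t(0)$ does not depend on $t$. Parts (a) and (c) of that lemma therefore give
\[
-\frac1s\,\frac{\partial\Psi_t(s)}{\partial t}=\frac c2\,\Psi_t(s)\int\frac{d\sigma_t(a)}{(s+a_1)(s+a_2)(s+a_3)} .
\]
The right-hand side is completely monotone in $s$, and the left-hand side is continuous in $t$. Integrating over $t$ shows that
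\[
\frac{\Psi_0(s)-\Psi_1(s)}s=\int_0^\infty e^{-sr}\Big[\Pr(\Delta_{\G_1}>r)-\Pr(\Delta_{\G_0}>r)\Big]dr
\]
is completely monotone. By uniqueness of Laplace transforms, the bracket is nonnegative for almost every $r$. It is continuous in $r$, so it is nonnegative everywhere.

The statements for trees follow from the sequences of shifts constructed in the proof of Corollary \ref{cor:trees}. Passing from a connected graph to a spanning tree does not increase any eigenvalue, so it can only increase $\sum Z_i^2/(2\lambda_i)$. This gives the upper bound for all connected unweighted graphs. \qed

\begin{thebibliography}{99}

\bibitem{SM} M.~Siami and N.~Motee, ``Fundamental limits and tradeoffs on disturbance propagation in large-scale dynamical networks,'' arXiv:1403.1494, version of December 2014.

\bibitem{Bamieh} B.~Bamieh, M.~R. Jovanovi\'c, P.~Mitra, and S.~Patterson, ``Coherence in large-scale networks: Dimension-dependent limitations of local feedback,'' \emph{IEEE Trans. Autom. Control}, vol.~57, pp. 2235--2249, 2012.

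\bibitem{Young} G.~F. Young, L.~Scardovi, and N.~E. Leonard, ``Robustness of noisy consensus dynamics with directed communication,'' in \emph{Proc. American Control Conf.}, 2010, pp. 6312--6317.

\bibitem{SM18} M.~Siami and N.~Motee, ``Growing linear dynamical networks endowed by spectral systemic performance measures,'' \emph{IEEE Trans. Autom. Control}, vol.~63, pp. 2091--2106, 2018.

\bibitem{Fiedler} M.~Fiedler, ``Algebraic connectivity of graphs,'' \emph{Czechoslovak Math. J.}, vol.~23, pp. 298--305, 1973.

\bibitem{AG} M.~Abdi and E.~Ghorbani, ``Graphs with minimum algebraic connectivity I: Proofs of Aldous--Fill and Guiduli--Mohar conjectures,'' arXiv:2609.26699, 2026.

\bibitem{Zhu} H.~Zhu, ``The maximum relaxation time of a random walk on regular graphs,'' arXiv:2609.06818, 2026.

\bibitem{DEG} A.~Dobrynin, R.~Entringer, and I.~Gutman, ``Wiener index of trees: Theory and applications,'' \emph{Acta Appl. Math.}, vol.~66, pp. 211--249, 2001.

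\bibitem{ZG} B.~Zhou and I.~Gutman, ``A connection between ordinary and Laplacian spectra of bipartite graphs,'' \emph{Linear Multilinear Algebra}, vol.~56, pp. 305--310, 2008.

\bibitem{Mohar} B.~Mohar, ``On the Laplacian coefficients of acyclic graphs,'' \emph{Linear Algebra Appl.}, vol.~422, pp. 736--741, 2007.

\bibitem{Cs1} P.~Csikv\'ari, ``On a poset of trees,'' \emph{Combinatorica}, vol.~30, pp. 125--137, 2010.

\bibitem{Cs2} P.~Csikv\'ari, ``On a poset of trees II,'' \emph{J. Graph Theory}, vol.~74, pp. 81--103, 2013.

\bibitem{Lin} Z.~Lin, ``The biharmonic index of connected graphs,'' arXiv:2110.09931, 2021.

\bibitem{Friedman} J.~Friedman, ``Minimum higher eigenvalues of Laplacians on graphs,'' \emph{Duke Math. J.}, vol.~83, pp. 1--18, 1996.

\bibitem{Bhatia} R.~Bhatia, \emph{Matrix Analysis}. Springer, 1997.

\bibitem{GH} R.~E. Gomory and T.~C. Hu, ``Multi-terminal network flows,'' \emph{J. SIAM}, vol.~9, pp. 551--570, 1961.

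\bibitem{Chaiken} S.~Chaiken, ``A combinatorial proof of the all minors matrix tree theorem,'' \emph{SIAM J. Algebraic Discrete Methods}, vol.~3, pp. 319--329, 1982.

\bibitem{Racke} H.~R\"acke, ``Optimal hierarchical decompositions for congestion minimization in networks,'' in \emph{Proc. 40th ACM Symp. Theory of Computing}, 2008, pp. 255--264.

\bibitem{MSS} A.~W. Marcus, D.~A. Spielman, and N.~Srivastava, ``Interlacing families I: Bipartite Ramanujan graphs of all degrees,'' \emph{Ann. of Math.}, vol.~182, pp. 307--325, 2015.

\end{thebibliography}
\end{document}
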